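\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\LARGE\bf A Direct Proof of the Affine Condition for Observability/Controllability of Well-Posed Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns linear time invariant networked dynamic systems (NDS) whose subsystems depend on their parameters through linear fractional transformations (LFT). Assuming only that the NDS and its subsystems are well-posed, Zhou and Zhou characterized observability by a rank condition on a matrix that is affine in all parameters and connections, with coefficients computed from each subsystem separately. A two-paragraph proof of this criterion is given, starting from the definition of observability. Its main tool is that a linear operator on a nonzero finite dimensional complex space has an eigenvector. No network matrix pencil, rank lemma or canonical form is needed. The criterion is proved for arbitrary bases of certain subsystem null spaces, and the original matrices are shown to correspond to one choice of bases. Gaussian elimination gives another explicit choice, so the Kronecker canonical form can also be removed from the construction of the test.
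\end{abstract}

\section{Introduction}

The designer of a networked dynamic system (NDS) chooses both the parameters of its subsystems and the connections among them. Even in a linear time invariant (LTI) network, these choices enter the lumped state space model through a matrix inverse, which obscures their effect on observability and controllability. A useful criterion should separate the adjustable quantities from the fixed subsystem dynamics.

Zhou \cite{z15} obtained such a criterion from the transmission zeros of the subsystems, under a full normal rank assumption. Zhang and Zhou gave other conditions for networks that violate this assumption \cite{zz15,zz17}, and studied structural controllability when parameters enter through linear fractional transformations (LFT) \cite{zz19}. Zhou and Zhou \cite[Theorem 3]{src} then proved that a well-posed LTI network of well-posed LFT subsystems is observable exactly when
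\[
X(\lambda)-\bar\Phi Y(\lambda)
\]
has full column rank on a set $\Lambda$ of complex numbers. All parameters and connections are collected in $\bar\Phi$, while $X$, $Y$ and $\Lambda$ are assembled from individual subsystems.

Their proof starts from a network version of the PBH test, proved in \cite{z15}. It then reduces a matrix pencil of the whole network three times, using two rank lemmas, the Kronecker canonical form (KCF), and an analysis of five kinds of canonical blocks. The later treatment of descriptor subsystems in \cite{z20} takes the same route. These are the only earlier proofs of this form of the criterion that we know.

The proof below works with trajectories. An unobservable NDS has a nonzero exponential trajectory with zero external input and output. Each subsystem contributes such a trajectory of its own. The columns of $X(\lambda)$ and $Y(\lambda)$ list the internal inputs and outputs that these local trajectories can have, so that $X(\lambda)\xi=\bar\Phi Y(\lambda)\xi$ is the connection equation itself. This observation replaces both the network PBH test and the three reductions. No result of \cite{src,z15,zz15,zz17,zz19,z20} is assumed.

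The ingredients have a long history. The eigenvector argument is the one behind the PBH test \cite{hautus}, the trajectory viewpoint is that of behavioral theory \cite{pw}, and the local pencil is Rosenbrock's system matrix \cite{rosenbrock}. Expansion in bases of subsystem null spaces is due to \cite{z15}, where it is applied to transfer function matrices, and related null space reductions appear in \cite{zz19}. The contribution here is to arrange these ideas so that they give the full theorem with no intermediate results.

Section II describes the model. Section III proves the criterion, recovers its original form, and treats controllability. Sections IV and V apply the same local null spaces to sensor placements and descriptor subsystems. Section VI gives an example and Section VII concludes. An appendix proves an elimination lemma, which is not needed for the criterion itself.

Throughout, $\col$ stacks blocks and $\diag$ places them along a diagonal. FCR and FRR mean full column rank and full row rank. A pencil has full normal column rank (FNCR) if it is of FCR at some $\lambda\in\mathbb C$. Null spaces are taken over $\mathbb C$, and the columns of $M^\perp$ form a basis of $\ker M$, chosen real when $M$ is real. If $\ker M=\{0\}$, then $M^\perp$ has no columns. A matrix without columns counts as being of FCR, and contributes only zero rows as a diagonal block. The transposed conventions hold for a matrix without rows.

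\section{NDS Model and Preliminaries}

The NDS $\Sigma$ of \cite{src} has $N$ subsystems. The $i$-th one has state $x(t,i)$, external input and output $u(t,i)$, $y(t,i)$, and internal input and output $v(t,i)$, $z(t,i)$. A signal written without the index $i$ is stacked over all subsystems. The equations are
\begin{equation}
\begin{bmatrix}\delta x(t,i)\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\Big\{M(i)+H(i)P(i)[I-G(i)P(i)]^{-1}F(i)\Big\}
\begin{bmatrix}x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix},
\qquad v(t)=\Phi z(t).
\label{eq:lft}
\end{equation}
The operator $\delta$ is differentiation on $t\ge0$, or the forward shift on $t=0,1,\ldots$. All matrices are real and constant. The adjustable ones are the parameter matrices $P(i)$ and the subsystem connection matrix $\Phi$.

As in \cite{src,zz19}, regard $P(i)$ as one more connection by setting
\[
z^{[a]}(t,i)=F(i)\col\{x(t,i),v(t,i),u(t,i)\}+G(i)v^{[a]}(t,i),
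\qquad v^{[a]}(t,i)=P(i)z^{[a]}(t,i).
\]
The parameter dependent term in (\ref{eq:lft}) then equals $H(i)v^{[a]}(t,i)$. With $\bar v(t,i)=\col\{v(t,i),v^{[a]}(t,i)\}$ and $\bar z(t,i)=\col\{z(t,i),z^{[a]}(t,i)\}$, the model becomes
\begin{align}
\begin{bmatrix}\delta x(t,i)\\ \bar z(t,i)\\ y(t,i)\end{bmatrix}
&=\begin{bmatrix}
A_{xx}(i)&A_{xv}(i)&B_x(i)\\
A_{zx}(i)&A_{zv}(i)&B_z(i)\\
C_x(i)&C_v(i)&D(i)\end{bmatrix}
\begin{bmatrix}x(t,i)\\ \bar v(t,i)\\ u(t,i)\end{bmatrix},
\label{eq:sub}\\
\bar v(t)&=\bar\Phi\,\bar z(t).
\label{eq:con}
\end{align}
The coefficients in (\ref{eq:sub}) consist of blocks of the fixed matrices $M(i)$, $H(i)$, $F(i)$ and $G(i)$. The blocks of $\bar\Phi$ are $\bar\Phi_{ii}=\diag\{\Phi_{ii},P(i)\}$ and $\bar\Phi_{ij}=\diag\{\Phi_{ij},0\}$ for $i\ne j$. Write $A_{xx}=\diag\{A_{xx}(i)|_{i=1}^N\}$, and likewise for the other coefficients.

The standing assumption is that of \cite{src}: the subsystems and the NDS are \emph{well-posed}. This means that every $I-G(i)P(i)$ is invertible, and that the algebraic equations determine the internal signals uniquely from $x$ and $u$. Thus $I-\bar\Phi A_{zv}$ is invertible, and for $u=0$,
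\begin{equation}
\bar v=Kx,\qquad \delta x=(A_{xx}+A_{xv}K)x,
\qquad\text{where } K=(I-\bar\Phi A_{zv})^{-1}\bar\Phi A_{zx}.
\label{eq:free}
\end{equation}
In particular, a trajectory with $u=0$ is determined by $x(0)$, and is smooth in continuous time.

The NDS is \emph{observable} if the histories of $u$ and $y$ determine $x(0)$. Call a trajectory $(x,\bar v)$ \emph{silent} if $u\equiv0$ and $y\equiv0$ along it. By linearity, observability means that zero is the only silent trajectory. Complex trajectories may be admitted, because the real and imaginary parts of a silent trajectory are silent.

The next lemma serves to construct bases without a KCF. It is not used in the proofs of Theorem \ref{th:main} and Corollary \ref{cor:orig}, and its proof is deferred to the appendix.

\begin{lemma}
\label{lem:elim}
For every real pencil $R(\lambda)=\lambda R_1+R_0$, there are a real square matrix $Z$ (possibly empty), an integer $p\ge0$, and a real polynomial matrix $Q(\lambda)$ such that, at every $\lambda\in\mathbb C$, $Q(\lambda)$ is of FCR and
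\[
\ker R(\lambda)=Q(\lambda)\big[\ker(\lambda I-Z)\times\mathbb C^{p}\big].
\]
\end{lemma}

\section{Observability and Controllability of the NDS}

For each subsystem and each $\lambda\in\mathbb C$, let the columns of $S(\lambda,i)$ be any basis of the null space of
\[
R(\lambda,i)=\begin{bmatrix}\lambda I-A_{xx}(i)&-A_{xv}(i)\\ C_x(i)&C_v(i)\end{bmatrix}.
\]
Partition the rows of $S(\lambda,i)$ according to $x(t,i)$ and $\bar v(t,i)$, and define
\begin{equation}
X(\lambda)=\diag\big\{[\,0\;\;I\,]S(\lambda,i)\big|_{i=1}^N\big\},\qquad
Y(\lambda)=\diag\big\{[A_{zx}(i)\;\;A_{zv}(i)]S(\lambda,i)\big|_{i=1}^N\big\}.
\label{eq:XY}
\end{equation}
Let $\Lambda$ be the set of $\lambda$ at which some $R(\lambda,i)$ is not of FCR. Each diagonal block in (\ref{eq:XY}) involves one subsystem only, and none of $X$, $Y$ and $\Lambda$ depends on $\bar\Phi$.

\begin{theorem}
\label{th:main}
Assume that the NDS $\Sigma$ and its subsystems are well-posed. Then $\Sigma$ is observable if and only if $X(\lambda)-\bar\Phi Y(\lambda)$ is of FCR at every $\lambda\in\Lambda$.
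\end{theorem}

\noindent\textbf{Proof:}
The complex silent trajectories form a vector space. It is finite dimensional because each of them is determined by $x(0)$, and $\delta$ maps it into itself because the equations have constant coefficients. Hence it is nonzero exactly when it contains an eigenvector of $\delta$. So $\Sigma$ is unobservable exactly when, for some $\lambda\in\mathbb C$, it has a silent trajectory
\[
\col\{x(t,i),\bar v(t,i)\}=e_\lambda(t)\,w_i,\qquad i=1,\ldots,N,
\]
with constant vectors $w_i$ not all zero. Here $e_\lambda(t)$ is $e^{\lambda t}$ in continuous time and $\lambda^t$ in discrete time, with $0^0=1$.

By substitution into (\ref{eq:sub}) and (\ref{eq:con}), a function of this form is a silent trajectory exactly when
\begin{equation}
R(\lambda,i)w_i=0\ \text{ for all } i,\qquad
\col\big\{[\,0\;\;I\,]w_i\big|_{i=1}^N\big\}
=\bar\Phi\col\big\{[A_{zx}(i)\;\;A_{zv}(i)]w_i\big|_{i=1}^N\big\}.
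\label{eq:mode}
\end{equation}
The first condition says that $w_i=S(\lambda,i)\xi_i$ for a unique $\xi_i$. With $\xi=\col\{\xi_i|_{i=1}^N\}$, the second then reads $X(\lambda)\xi=\bar\Phi Y(\lambda)\xi$. Finally, the $w_i$ are not all zero exactly when $\xi\neq0$, which is possible only for $\lambda\in\Lambda$. \hfill$\Diamond$

\medskip
In \cite{src}, the criterion is stated in particular coordinates. Put $N_c(i)=[C_x(i)\;\;C_v(i)]^\perp=\col\{N_{cx}(i),N_{cv}(i)\}$. That statement takes as its data a Kronecker decomposition
\begin{equation}
[\lambda I-A_{xx}(i)\;\;\;-A_{xv}(i)]\,N_c(i)
=U(i)\diag\{\bar\Xi(\lambda,i),\,\Xi'(\lambda,i)\}\,V(i),
\label{eq:kcf}
\end{equation}
with constant invertible matrices $U(i)$ and $V(i)$. Here $\Xi'(\lambda,i)$ collects the diagonal blocks of the forms
\begin{equation}
I_m+\lambda\begin{bmatrix}0&I_{m-1}\\0&0\end{bmatrix}
\qquad\text{and}\qquad
\lambda\begin{bmatrix}I_m\\0_{1\times m}\end{bmatrix}+\begin{bmatrix}0_{1\times m}\\I_m\end{bmatrix},
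\label{eq:blocks}
\end{equation}
and $\bar\Xi(\lambda,i)$ collects the others. Let $s(i)$ be the number of columns of $\bar\Xi(\lambda,i)$, and let $W(i)$ consist of the first $s(i)$ columns of $V(i)^{-1}$.

\begin{corollary}[Theorem 3 of Zhou and Zhou]
\label{cor:orig}
Assume that $\Sigma$ and its subsystems are well-posed, and put
\begin{align*}
X(\lambda)&=\diag\big\{N_{cv}(i)W(i)\bar\Xi^\perp(\lambda,i)\big|_{i=1}^N\big\},\\
Y(\lambda)&=\diag\big\{[A_{zx}(i)N_{cx}(i)+A_{zv}(i)N_{cv}(i)]W(i)\bar\Xi^\perp(\lambda,i)\big|_{i=1}^N\big\}.
\end{align*}
Then $\Sigma$ is observable if and only if $X(\lambda)-\bar\Phi Y(\lambda)$ is of FCR at every $\lambda$ where some $\bar\Xi(\lambda,i)$ is not of FCR.
\end{corollary}

\noindent\textbf{Proof:}
A vector annihilated by $[C_x(i)\;\;C_v(i)]$ is uniquely $N_c(i)V(i)^{-1}\col\{a,b\}$ with $a\in\mathbb C^{s(i)}$. By (\ref{eq:kcf}), it lies in $\ker R(\lambda,i)$ exactly when $\bar\Xi(\lambda,i)a=0$ and $\Xi'(\lambda,i)b=0$. The latter means $b=0$, since the last $m$ rows of each block in (\ref{eq:blocks}) form a unit triangular matrix. Thus Theorem \ref{th:main} applies with $S(\lambda,i)=N_c(i)W(i)\bar\Xi^\perp(\lambda,i)$. \hfill$\Diamond$

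\begin{remark}
\label{rem:dim}
Two dimensions in \cite{src} must be read as above for its matrix products to be defined. First, the formula printed there for $s(i)$ counts the rows of $\bar\Xi(\lambda,i)$ instead of its columns. The column count is the one used in \cite{z20}. Second, a subsystem with $[C_x(i)\;\;C_v(i)]$ of FCR contributes no columns to $X$ and $Y$, but its zero rows must be kept.
\end{remark}

This completes the proof of the main theorem of \cite{src}. The KCF entered only because it occurs in the original statement. In \cite{src} it has a further use: one computation per subsystem describes $\Lambda$ and the bases for all $\lambda$. Lemma \ref{lem:elim} achieves this by elimination.

\begin{corollary}
\label{cor:explicit}
Let $Z(i)$, $p(i)$ and $Q(\lambda,i)$ be obtained by applying Lemma \ref{lem:elim} to $R(\lambda,i)$. In Theorem \ref{th:main} one may take
\[
S(\lambda,i)=Q(\lambda,i)\diag\big\{(\lambda I-Z(i))^\perp,\;I_{p(i)}\big\}.
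\]
Moreover, $p(i)=0$ exactly when $R(\lambda,i)$ is of FNCR. If this holds for all $i$, then $\Lambda$ is the finite set of eigenvalues of the matrices $Z(i)$. Otherwise $\Lambda=\mathbb C$.
\end{corollary}

\noindent\textbf{Proof:}
By Lemma \ref{lem:elim}, the displayed columns form a basis of $\ker R(\lambda,i)$. Their number is $p(i)+\dim\ker(\lambda I-Z(i))$, which gives the remaining assertions. \hfill$\Diamond$

\medskip
For controllability, let the rows of $[T_x(\lambda,i)\;\;T_z(\lambda,i)]$ be a basis of the left null space of
\[
\begin{bmatrix}\lambda I-A_{xx}(i)&B_x(i)\\-A_{zx}(i)&B_z(i)\end{bmatrix},
\]
and let $T_x(\lambda)$ and $T_z(\lambda)$ be the corresponding block diagonal matrices.

\begin{corollary}
Assume that $\Sigma$ and its subsystems are well-posed. Then $\Sigma$ is controllable if and only if
\[
T_z(\lambda)-[T_x(\lambda)A_{xv}+T_z(\lambda)A_{zv}]\,\bar\Phi
\]
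is of FRR at every $\lambda$ where one of these left null spaces is nonzero.
\end{corollary}

\noindent\textbf{Proof:}
Put $\Delta=(I-\bar\Phi A_{zv})^{-1}\bar\Phi=\bar\Phi(I-A_{zv}\bar\Phi)^{-1}$. The state equation of $\Sigma$ is $\delta x=Ax+Bu$, with $A=A_{xx}+A_{xv}\Delta A_{zx}$ and $B=B_x+A_{xv}\Delta B_z$. Transposing the coefficient matrices in (\ref{eq:sub}) and (\ref{eq:con}) gives a well-posed NDS with state matrix $A^T$ and output matrix $B^T$. By the standard duality \cite{pw}, $(A,B)$ is controllable exactly when this NDS is observable. Apply Theorem \ref{th:main} to it and transpose the resulting matrix. \hfill$\Diamond$

\section{A Condition for Sensor Placements}

By Corollary \ref{cor:explicit}, the set $\Lambda$ is finite exactly when the sensors make every $R(\lambda,i)$ of FNCR. The placement condition of \cite[Theorem 4]{src} now follows from a dimension count.

\begin{theorem}
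Assume that $C_v(i)=0$. Let $\Pi(i)$ be the orthogonal projector whose null space is the range of $A_{xv}(i)$, and put $\Theta(\lambda,i)=\Pi(i)[\lambda I-A_{xx}(i)]C_x^\perp(i)$. Then $R(\lambda,i)$ is of FNCR if and only if $A_{xv}(i)$ is of FCR and $\Theta(\lambda,i)$ is of FNCR.
\end{theorem}

\noindent\textbf{Proof:}
The null space of $R(\lambda,i)$ consists of the vectors $\col\{C_x^\perp(i)a,\,b\}$ with $[\lambda I-A_{xx}(i)]C_x^\perp(i)a=A_{xv}(i)b$. For a given $a$, such a $b$ exists exactly when $\Theta(\lambda,i)a=0$, and it is unique up to $\ker A_{xv}(i)$. Hence
\[
\dim\ker R(\lambda,i)=\dim\ker\Theta(\lambda,i)+\dim\ker A_{xv}(i)
\]
at every $\lambda$, which proves the claim. \hfill$\Diamond$

\section{Extension to Descriptor Subsystems}

Replace $\delta x(t,i)$ in (\ref{eq:sub}) by $E(i)\delta x(t,i)$, where $E(i)$ is real and square, and retain the invertibility of $I-G(i)P(i)$ and $I-\bar\Phi A_{zv}$. With $K$ as in (\ref{eq:free}), put $E=\diag\{E(i)|_{i=1}^N\}$, $A=A_{xx}+A_{xv}K$ and $C=C_x+C_vK$. The NDS is \emph{regular} if $\det(\lambda E-A)\not\equiv0$. This section uses the following standard fact \cite{dai}: a regular descriptor system is completely observable exactly when $\col\{E,C\}$ and all matrices $\col\{\lambda E-A,C\}$, $\lambda\in\mathbb C$, are of FCR.

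Replace $\lambda I$ by $\lambda E(i)$ in $R(\lambda,i)$, and set
\[
R(\infty,i)=\begin{bmatrix}E(i)&0\\C_x(i)&C_v(i)\end{bmatrix}.
\]
Define $X$, $Y$ and $\Lambda\subseteq\mathbb C\cup\{\infty\}$ from these matrices as in Theorem \ref{th:main}.

\begin{theorem}
Under the above invertibility assumptions, a regular NDS with descriptor subsystems is completely observable if and only if $X(\lambda)-\bar\Phi Y(\lambda)$ is of FCR at every $\lambda\in\Lambda$.
\end{theorem}

\noindent\textbf{Proof:}
Write $w_i=\col\{x_i,\bar v_i\}$ in (\ref{eq:mode}). The second condition there is equivalent to $\bar v=Kx$. The first then says that $\col\{\lambda E-A,C\}x=0$, or that $\col\{E,C\}x=0$ when $\lambda=\infty$. So complete observability means that (\ref{eq:mode}) has no nonzero solution for any $\lambda\in\mathbb C\cup\{\infty\}$. Substitute $w_i=S(\lambda,i)\xi_i$ as before. \hfill$\Diamond$

\section{A Small Example}

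Consider two scalar subsystems without parameters, given by $\delta x(t,i)=v(t,i)$ and $z(t,i)=x(t,i)$. Let $y(t,1)=0$ and $y(t,2)=x(t,2)$. The NDS is well-posed for every $\Phi=[\phi_{ij}]$. At each $\lambda$, the null space of $R(\lambda,1)$ is spanned by $\col\{1,\lambda\}$, while $R(\lambda,2)$ is invertible. Hence $\Lambda=\mathbb C$ and
\[
X(\lambda)-\Phi Y(\lambda)
=\begin{bmatrix}\lambda\\0\end{bmatrix}-\Phi\begin{bmatrix}1\\0\end{bmatrix}
=\begin{bmatrix}\lambda-\phi_{11}\\-\phi_{21}\end{bmatrix}.
\]
The NDS is therefore observable exactly when $\phi_{21}\ne0$, that is, when the unmeasured subsystem drives the measured one.

If $\phi_{21}=0$, the rank drops only at $\lambda=\phi_{11}$, which can be any real number. So $\Lambda$ cannot in general be replaced by a finite set independent of the connections. The example also illustrates Remark \ref{rem:dim}: here $\bar\Xi(\lambda,1)=[\lambda\;\;1]$ has one row, but $s(1)$ must equal $2$.

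\section{Concluding Remarks}

For a well-posed LTI network, the affine observability condition says that the exponential zero-output trajectories of the subsystems cannot be joined into a nonzero trajectory of the network. Read in this way, the theorem of Zhou and Zhou follows from the existence of an eigenvector and one substitution. The KCF is one way to choose local bases, and elementary elimination is another.

As in \cite{src}, the condition concerns the whole complex plane whenever some $R(\lambda,i)$ is not of FNCR. No numerical stability is claimed for the elimination in Lemma \ref{lem:elim}. Since Theorem \ref{th:main} accepts any bases, they may instead be computed with unitary transformations.

\appendix[Proof of Lemma \ref{lem:elim}]

The argument is an elementary relative of the pencil deflations in \cite{vd,evd}. Use induction on the number of rows plus the number of columns. The assertion is unaffected by constant invertible real row and column operations, since the former preserve null spaces and the latter can be absorbed into $Q$.

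If $R_1$ is square and invertible, including the $0\times0$ case, take $Z=-R_1^{-1}R_0$, $p=0$ and $Q=I$. Otherwise the rows or the columns of $R_1$ are dependent, so these operations make the first row or the first column of $R(\lambda)$ constant.

If it is a zero row, delete it and apply induction. If it is a zero column, its coordinate is free. Delete it, obtain $Z'$, $p'$ and $Q'$ by induction, and take
\[
Z=Z',\qquad p=p'+1,\qquad Q=\begin{bmatrix}0&1\\Q'&0\end{bmatrix}.
\]
In the remaining case, a permutation gives
\[
R(\lambda)=\begin{bmatrix}a&b(\lambda)\\c(\lambda)&D(\lambda)\end{bmatrix},
\]
where $a$ is a nonzero real number and at least one of $b$ and $c$ is constant. Then $R'=D-cb/a$ is again a pencil. Solving the first equation for the first coordinate gives, at every $\lambda$,
\[
\ker R(\lambda)=\begin{bmatrix}-b(\lambda)/a\\I\end{bmatrix}\ker R'(\lambda).
\]
The matrix on the right is polynomial and everywhere of FCR. Apply induction to $R'$, keep its $Z'$ and $p'$, and multiply its $Q'$ on the left by this matrix. \hfill$\Diamond$

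\end{document}
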